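\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\stp}[2]{[\![#1]\!]_{#2}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\range}{range}

\title{Consensus without Optimality:\\
Limits of On-Policy Value Learning in Layered LQR Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Matni train a tracking critic, which guides a trajectory planner, together with a dual network that reconciles the plan with its execution. For the linear quadratic regulator (LQR), they bound the limiting error of the dual network in terms of the errors of the critic and the tracker. We show that such an error floor can survive infinitely long joint training. We consider LQR with identity state cost, an exact tracker, and a quadratic critic fitted by normalized gradient steps to the noise-free costs of the planner's own references. Start from an isotropic Gaussian critic error of size $\epsilon\to0$. Use a fixed number of large enough minibatches per iteration, a replay window of length $o(\epsilon^{-2})$, and a horizon $T\gg\log^2(1/\epsilon)$. Then, for every stabilizable plant with a nonzero input matrix, the tracking error and the critic's loss converge to zero with high probability. Yet the limiting excess cost is $\Theta(\epsilon^2)$, and it is $1+o(1)$ times that obtained by \emph{never training the critic}. Without replay, and from any initialization with a density, convergence to the optimal dual map with a uniformly convex critic has probability zero. In contrast, fitting the critic's gradient to the observed tracking residual gives almost sure convergence to the optimum without exploration.
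\end{abstract}

\section{Introduction}
A layered controller splits a task between a planner, which chooses a reference trajectory, and a tracker, which follows it. When the dynamics are unknown, the planner can consult a learned critic that predicts the cost of tracking each reference. \citet{yang} add a \emph{dual network}, which shifts the reference until the executed trajectory agrees with the plan, and they train all components together on the references that the planner produces.

Their analysis treats the dual network alone. For LQR, it converges to the optimum if the critic and tracker are exact, and to a neighborhood of the optimum if they have small fixed errors. They point to results on LQR learning under which such errors decay with the amount of data. This suggests that the neighborhood shrinks to a point when the critic keeps learning.

We show that it need not shrink by any fixed fraction, even with an exact tracker and noise-free data. The planner uses the \emph{gradient} of the critic with respect to the reference, while training checks its \emph{values} on a low-dimensional set of references. The dual network then removes the tracking error whether or not the gradient is right. The difficulty in turning this observation into a lower bound is that the references keep moving. Every dual or critic update changes them, and a replay buffer remembers the changes. Our main theorem bounds the total effect of this incidental exploration over an infinite run.

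\subsection{Related Work}
\subsubsection{Layered control architectures}
The framework of \citet{matni} derives planning and tracking layers from a single optimal control problem. \citet{sri-al} obtain convergence for convex problems with a known model, and \citet{sri-data} learn the tracking cost of a given controller from data. The closest work to ours is \citet{yang}. We know of no previous analysis of the loop in which the critic determines the plan, the dual network perturbs it, and the result trains the critic.

\subsubsection{Identification in closed loop}
It is classical that a certainty-equivalent controller can settle on a wrong model that its own data confirm \citep{borkar,lin,polderman,campi}. \citet{slivkins} characterize when the greedy algorithm fails in bandit and episodic problems with finite model classes. Their general guarantee is a positive, possibly exponentially small, probability of failure. The equilibria that we study are of this self-confirming kind. For a continuous critic coupled to a dual update, we obtain failure with probability close to one and determine the limiting loss up to a factor $1+o(1)$. The consistency results of \citet{bradtke} and \citet{tu} rely on excitation of the regressors, which the planner does not guarantee.

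\subsubsection{Value and value-gradient learning}
\citet{fairbank} shows by example that value learning without exploration can stop at a suboptimal trajectory, and argues that this is likely. Following dual heuristic programming \citep{werbos}, he proposes to learn value gradients using a differentiable model. Our diagnosis and remedy follow this idea, although in the layered setting the gradient target needs no model. \citet{you} study a different failure, in which the Bellman equation itself has several solutions.

\subsection{Statement of Contributions}
All our results concern LQR with identity state cost and an exact tracker. First, for small isotropic initial errors, long horizons and limited replay, we prove that fitting a quadratic critic to episode costs removes only a vanishing fraction of the excess cost (Theorem~\ref{thm:warm}). Second, we give two lower bounds that do not require a small initial error. Without replay, and as long as the critic stays uniformly convex, almost no initialization leads to the optimal dual map (Theorem~\ref{thm:generic}). From a suitable initialization, every rule that reacts only to observed value errors has relative cost $\Omega(T)$ on the scalar integrator, whatever its memory (Theorem~\ref{thm:trap}). Third, we prove that regressing on gradients restores global convergence (Theorem~\ref{thm:fix}).

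\section{Problem Formulation}
We write $|\cdot|$, $\norm{\cdot}$ and $\fro{\cdot}$ for the Euclidean, spectral and Frobenius norms. Consider
\[
x_{t+1}=Ax_t+Bu_t,\qquad x_0=\xi\sim\mathcal N(0,I_d),\qquad
J=\E\Big[\sum_{t=1}^{T}|x_t|^2+\sum_{t=0}^{T-1}u_t^\top Ru_t\Big],
\]
with $R\succ0$ and optimal cost $J^*$. The state weight is the identity, as in the LQR experiments of \citet{yang}. We omit the cost of $x_0$, which no policy affects. Stack $x=x_{1:T}\in\R^n$, where $n=Td$, and write $x=Eu+F\xi$. For a penalty $\rho>0$, set
\[
\sigma=2/\rho,\qquad \cR=I_T\otimes R,\qquad W=E\cR^{-1}E^\top,\qquad P=(\sigma I+W)^{-1}.
\]

\paragraph{Tracking layer}
Given a reference $\tilde r$, the tracker minimizes $u^\top\cR u+\frac\rho2|\tilde r-x|^2$. Its solution and optimal value satisfy
\begin{equation}\label{eq:track}
\lambda:=\frac{\tilde r-x}{\sigma}=P(\tilde r-F\xi),\qquad u=\cR^{-1}E^\top\lambda,\qquad
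p^*=(\tilde r-F\xi)^\top P(\tilde r-F\xi).
\end{equation}
Let $z=(\xi,\tilde r)$, and let subscripts $\xi$ and $r$ denote the corresponding blocks. A \emph{critic} is a quadratic form $z^\top\Psi z$ with $\Psi$ symmetric. We write $p^*(z)=z^\top\Psi^*z$ and $\Delta=\Psi-\Psi^*$.

\paragraph{Planning layer}
The dual network is a linear map $\xi\mapsto\Theta\xi$. The planner minimizes $|r|^2+z^\top\Psi z$ over $r$, where $\tilde r=r+\Theta\xi$. The result is $\tilde r=Y\xi$ and $z=Z\xi$, with
\begin{equation}\label{eq:plan}
Y+(\Psi Z)_r=\Theta,\qquad Z=\begin{bmatrix}I\\Y\end{bmatrix}.
\end{equation}
This is the unique minimizer when $I+\Psi_{rr}\succ0$. We use \eqref{eq:plan} to define the \emph{plan} $Y$ whenever $I+\Psi_{rr}$ is invertible. By \eqref{eq:track}, the tracking deviation is
\begin{equation}\label{eq:dev}
r-x=D\xi,\qquad D=\sigma P(Y-F)-\Theta .
\end{equation}

Let $X^*\xi$ be the optimal state trajectory, so that $X^*=F-WX^*$. The optimal dual map is $\Theta^*=-\sigma X^*$. With the critic $\Psi^*$, it gives the plan $Y^*=(1-\sigma)X^*$, the optimal input, and $D=0$. Completing the square in $u$ shows that any plan has excess cost
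\begin{equation}\label{eq:excess}
J(Y)-J^*=\fro{\Lambda(Y-Y^*)}^2,\qquad \Lambda=(W+W^2)^{1/2}P,\qquad \norm\Lambda^2\le\max\{1,1/\sigma\}.
\end{equation}

\section{Joint Learning in the Layered Control Architecture}
\subsection{The Algorithm}
We study Algorithm~1 of \citet{yang} with an exact tracker, and with regression on episode costs as the critic update. Fix a batch size $b$, a replay window $N$, a number $M$ of critic steps, and step sizes
\[
0<\alpha<1,\qquad 0<\eta\le b/(b+d+1).
\]
Iteration $k=0,1,\dots$ has three parts.
\begin{enumerate}
\item Draw $b$ fresh initial states $\xi_{k,i}$ and run the policy given by $(\Psi_k,\Theta_k)$. Store each episode $z=Z_k\xi_{k,i}$ with its observed tracking cost $p^*(z)$.
\item Obtain $\Psi_{k+1}$ from $\Psi_k$ by $M$ normalized gradient steps
\begin{equation}\label{eq:critic}
\Psi\leftarrow\Psi-\alpha\avg_z\frac{z^\top\Psi z-p^*(z)}{|z|^4}\,zz^\top
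=\Psi-\alpha\avg_z\ip{\Delta}{\zeta(z)}\zeta(z),\qquad \zeta(z)=\frac{zz^\top}{|z|^2}.
\end{equation}
Each average is over a minibatch of distinct episodes from iterations $j$ with $k-N<j\le k$. The indices are fixed in advance, or drawn independently of everything else, in which case we condition on them.
\item Apply the dual update of \citet{yang},
\begin{equation}\label{eq:dual}
\Theta_{k+1}=\Theta_k+\eta D_kS_k,\qquad S_k=\frac1b\sum_{i=1}^b\xi_{k,i}\xi_{k,i}^\top .
\end{equation}
\end{enumerate}
As in their algorithm, no exploration is added to the references.

\subsection{Basic Properties}
Call $\Psi$ \emph{$q$-contractive} if $I+\Psi_{rr}\succ0$ and $\norm{\sigma P(I+\Psi_{rr})^{-1}}\le q<1$. Since $\norm{\sigma P}\le1$, every critic with $\Psi_{rr}\succ0$ is $q$-contractive for some $q$. For such a critic, $\Theta\mapsto\sigma P(Y-F)$ is a contraction. Hence exactly one dual map $\bar\Theta(\Psi)$ gives $D=0$. We call it the \emph{consensus point} of $\Psi$, and denote its plan by $\bar Y(\Psi)$. The next three lemmas are proved in Appendix~\ref{app:lemmas}.

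\begin{lemma}\label{lem:dual}
Let $(\Psi,\Theta)$ and $(\Psi',\Theta')$ have plans $Y$ and $Y'$, and let $\Psi$ be $q$-contractive. Put $V=\Theta-\Theta'$ and $G=((\Psi-\Psi')Z')_r$. Then
\begin{equation}\label{eq:diff}
(I+\Psi_{rr})(Y-Y')=V-G .
\end{equation}
If both dual maps are updated by \eqref{eq:dual} with the same fresh batch, their new difference satisfies
\[
\E\fro{V^+}^2\le\gamma^2\fro V^2+\fro G^2/(1-q),\qquad \gamma^2=1-\eta(1-q).
\]
\end{lemma}

In particular, with a frozen contractive critic, $\Theta_k\to\bar\Theta(\Psi)$ geometrically in mean square. The first part of the next lemma is a standard comparison inequality for least mean squares \citep{cesa}.

\begin{lemma}\label{lem:critic}
For every symmetric $\Gamma$, a step \eqref{eq:critic} satisfies
\[
\fro{\Delta^+-\Gamma}^2\le\fro{\Delta-\Gamma}^2+\alpha\avg_z\big(\ip\Gamma{\zeta(z)}^2-\ip{\Delta-\Gamma}{\zeta(z)}^2\big).
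\]
For any plans $Y,Y'$ and $\xi\ne0$, the nuclear norm of $\zeta(Z\xi)-\zeta(Z'\xi)$ is at most $2\norm{Y-Y'}$. The orthogonal projectors onto $\range Z$ and $\range Z'$ differ by at most $2\fro{Y-Y'}$ in Frobenius norm.
\end{lemma}

The critic's error on the currently planned references is $\xi^\top\cE\xi$, where $\cE=Z^\top\Delta Z$.

\begin{lemma}\label{lem:coord}
On the set where $I+\Psi_{rr}$ is invertible, $(\Psi,\Theta)\mapsto(\Psi_{rr},Y,\cE,D)$ is a rational change of coordinates with a polynomial inverse. A run that starts with $\cE=0$ and $D=0$ never moves.
\end{lemma}

Thus \emph{every} plan $Y$ belongs to an equilibrium with zero loss and perfect tracking. We now ask which equilibria are reached.

\section{Analysis for the Linear Quadratic Regulator}
\subsection{With a Warm-Started Critic}
Suppose that the dual map starts at zero and the critic starts with a small isotropic error:
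\begin{equation}\label{eq:init}
\Theta_0=0,\qquad \Psi_0=\Psi^*+\epsilon\,\frac{\Xi+\Xi^\top}{6\sqrt{n+d}} .
\end{equation}
Here $0<\epsilon<1$, and $\Xi$ has i.i.d.\ standard normal entries, independent of the initial states. We compare joint training with leaving the critic untrained, in which case the dual update converges to $\bar\Theta_0=\bar\Theta(\Psi_0)$, with plan $\bar Y_0=\bar Y(\Psi_0)$.

\begin{theorem}\label{thm:warm}
Let $(A,B)$ be stabilizable with $B\neq0$. There are $c,C>0$, depending only on $A,B,R,\rho,\alpha,\eta,b$, for which the following holds. Initialize by \eqref{eq:init}, and let every minibatch from iteration $N$ on contain at least $d(d+1)/2$ episodes. Put $\ell=\log(1/\epsilon)$ and assume
\[
\delta:=\epsilon\sqrt{M(N+\ell^2)}+\ell/\sqrt T\le c .
\]
Then, with probability at least $1-C\delta$:
\begin{enumerate}
\item[(a)] The planning problem is strictly convex at every iteration, $(\Psi_k,\Theta_k)$ converges, and the limit has $D_\infty=0$ and $\cE_\infty=0$.
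\item[(b)] The untrained critic gives $c\epsilon^2\le J(\bar Y_0)-J^*\le C\epsilon^2$ and $c\epsilon\le\fro{\bar\Theta_0-\Theta^*}\le C\epsilon$.
\item[(c)] Training changes these errors by a relative amount of at most $C\sqrt\delta$:
\[
\left|\frac{J(Y_\infty)-J^*}{J(\bar Y_0)-J^*}-1\right|+
\left|\frac{\fro{\Theta_\infty-\Theta^*}}{\fro{\bar\Theta_0-\Theta^*}}-1\right|\le C\sqrt\delta .
\]
\end{enumerate}
Moreover, for each fixed $k\ge C\ell$, we have $J(Y_k)-J^*\ge c\epsilon^2$ with probability at least $1-C\delta$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:warm}.\end{proof}

In this regime, a guarantee of the kind in Theorem~2 of \citet{yang} must retain a floor proportional to the \emph{initial} critic error. The two terms of $\delta$ correspond to the two sources of exploration. The dual transient can move the references a long way, but up to an error $O(\epsilon)$ it visits only $O(d\ell)$ of the $Td$ directions. After the transient, the references vary by $O(\epsilon)$, and they settle before the buffer can extract much from this variation.

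The theorem also restricts unlimited replay, which agrees with $N=k$ for the first $k$ iterations. Fix $M$, let $k$ be large, and take $\epsilon=c'/\sqrt{Mk}$ and $T\ge C'\log^2k$ for suitable constants $c',C'$. Then $J(Y_k)-J^*=\Omega(1/(Mk))$ with probability at least $0.9$. So even unlimited replay admits no geometric rate that is uniform over horizons and small initial errors.

\subsection{With an Arbitrary Random Initialization}
Without replay, a qualitative version holds globally, for every plant and horizon.

\begin{theorem}\label{thm:generic}
Let $N=1$, and let each critic step use the whole current batch. Let $(\Psi_0,\Theta_0)$ have a Lebesgue density and be independent of the initial states. Then
\[
\Pr\Big(\Theta_k\to\Theta^*\ \text{ and }\ \liminf_k\lambda_{\min}(\Psi_{k,rr})>0\Big)=0 .
\]
If $B$ has rank $d$, the same holds with $J(Y_k)\to J^*$ in place of $\Theta_k\to\Theta^*$.
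\end{theorem}
\begin{proof}See Appendix~\ref{app:generic}.\end{proof}

The convexity condition is automatic when $\fro{\Delta_0}<\lambda_{\min}(P)$, by Lemma~\ref{lem:critic} with $\Gamma=0$.

\subsection{With Other Learning Rules}
Call a critic update rule \emph{passive} if it leaves the critic unchanged as long as the critic matches the cost of every episode seen. Examples are gradient methods on the squared error, with any momentum or adaptive scaling, and exact least squares with minimal change of the parameters. Any amount of replay is allowed.

\begin{theorem}\label{thm:trap}
For every plant and every nonzero subspace $\mathcal V\subseteq\R^n$ containing $\range F$, there is $\hat P\succ0$ with the following property. Start from $\Theta_0=0$ and the critic $(\tilde r-F\xi)^\top\hat P(\tilde r-F\xi)$, and replace \eqref{eq:critic} by any passive rule. Then the critic is exact on every episode, $D_k\to0$ geometrically in mean square, and at every iteration
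\[
\range\Theta_k\subseteq\mathcal V,\qquad u\in\cR^{-1}E^\top\mathcal V .
\]
For the scalar integrator $A=B=1$ and $\mathcal V=\range F$, this gives $J(Y_k)/J^*\ge\lfloor T/3\rfloor/(57R)$ for all $k$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rest}.\end{proof}

This critic has the form of the perturbed value functions in Section~5.2 of \citet{yang}. The example also applies to temporal-difference learning with time-indexed action values. Take the true action values, and add $z^\top\Delta z$ at time $0$. The added term does not depend on the action and vanishes on every episode. Hence the optimal tracker is greedy, and all temporal-difference errors with greedy targets are zero.

\subsection{With Gradient Targets}
By \eqref{eq:track}, each episode reveals $\lambda=(\tilde r-x)/\sigma=(\Psi^*z)_r$, which is half the gradient of $p^*$ in $\tilde r$. Computing it requires only the trajectory that the dual update already uses.

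\begin{theorem}\label{thm:fix}
Replace part 2 of each iteration by one gradient step of size $\alpha$, over symmetric $\Psi$, on
\[
\avg_z\frac{|(\Psi z)_r-\lambda|^2}{2|z|^2},
\]
averaged over the current batch. Follow it by projecting $\Psi_{rr}$ onto the positive semidefinite cone. Then, for every plant, every $\Theta_0$ and every $\Psi_0$ with $\Psi_{0,rr}\succeq0$, almost surely $\Theta_k\to\Theta^*$ and $\sum_k(J(Y_k)-J^*)<\infty$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rest}.\end{proof}

\section{Conclusion}
In layered LQR, zero critic loss and perfect tracking do not certify a good policy. Under the conditions of Theorem~\ref{thm:warm}, both are attained while almost all of the excess cost remains. Gradient targets remove the obstruction when the tracker is exact.

Theorems~\ref{thm:warm} and~\ref{thm:generic} concern regression on episode costs. They do not cover the TD3 implementation of \citet{yang}, which learns the tracker, shares the critic across time steps, and adds noise to its targets. Whether these features supply enough excitation remains open.

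\appendix
\section{Proofs of the Lemmas}\label{app:lemmas}
\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Subtracting the two instances of \eqref{eq:plan} gives \eqref{eq:diff}. With $U=\sigma P(Y-Y')$, we have $V^+=V+\eta(U-V)S$. Since $\E S=I$ and $\E S^2=\frac{b+d+1}{b}I\preceq I/\eta$,
\[
\E\fro{V^+}^2\le\fro V^2+2\eta\ip V{U-V}+\eta\fro{U-V}^2=(1-\eta)\fro V^2+\eta\fro U^2 .
\]
By \eqref{eq:diff}, $\fro U^2\le q^2(\fro V+\fro G)^2\le q\fro V^2+\fro G^2/(1-q)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critic}]
By convexity it suffices to treat one episode. Put $e=\ip\Delta\zeta$ and $e'=\ip\Gamma\zeta$. Since $\fro\zeta=1$, the squared distance changes by $-2\alpha e(e-e')+\alpha^2e^2\le\alpha(e'^2-(e-e')^2)$.

The nuclear norm of $\zeta(z)-\zeta(z')$ is $2\sin\angle(z,z')\le2|z-z'|/|z|$, and $|Z\xi|\ge|\xi|$. Finally, the projectors $\Pi,\Pi'$ have equal rank, so $\fro{\Pi-\Pi'}^2=2\fro{(I-\Pi')\Pi}^2$. Here $(I-\Pi')\Pi=(I-\Pi')(Z-Z')Z^\dagger$ and $\norm{Z^\dagger}\le1$.
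\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
Given $(\Psi_{rr},Y,\cE,D)$, we recover $\Theta$ from \eqref{eq:dev}, then $\Psi_{r\xi}=\Theta-(I+\Psi_{rr})Y$ from \eqref{eq:plan}, and then $\Psi_{\xi\xi}$ from $\cE=Z^\top\Delta Z$. If $\cE=0$ and $D=0$, both updates vanish.
\end{proof}

\section{Proof of Theorem~\ref{thm:warm}}\label{app:warm}
Constants may change from line to line, but never depend on $T,M,N,\epsilon$. Since $\epsilon\le\delta$, we may assume that $\epsilon$ is small and $\ell\ge1$. We bound the movement of the critic during the dual transient, show that its later movement decays geometrically over epochs, and compare the total with the initial error.

\subsection{Uniform Estimates}
Stabilizability gives $\fro{X^*}^2\le J^*\le C$, so $\fro{Z^*}+\fro{\Theta^*}\le C$. If $\norm\Delta\le2\epsilon$, then $I+\Psi_{rr}\succeq I/2$ and
\[
\norm{\sigma P(I+\Psi_{rr})^{-1}}\le\frac{\sigma}{(1+\sigma)(1-2\epsilon)}\le q:=\frac{1+2\sigma}{2+2\sigma}.
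\]
Let $\gamma$ be the corresponding rate in Lemma~\ref{lem:dual}. For the consensus points of two such critics, $V=\sigma P(Y-Y')$, so \eqref{eq:diff} gives $\fro V+\fro{Y-Y'}\le C\fro G$. Taking $\Psi'=\Psi^*$ first shows that $\fro{\bar Z(\Psi)}\le C$. Therefore
\begin{equation}\label{eq:lip}
\fro{\bar\Theta(\Psi)-\bar\Theta(\Psi')}+\fro{\bar Y(\Psi)-\bar Y(\Psi')}\le C\norm{\Psi-\Psi'}.
\end{equation}

Below, ``critic iterates'' include the intermediate results of the $M$ steps. Set $\tau=0$ if $\norm{\Delta_0}>\epsilon$. By the Gaussian bound $\Pr(\norm\Xi>3\sqrt{n+d})\le e^{-(n+d)/2}$, this has probability at most $C\delta$. Otherwise, let $\tau$ be the first $k$ such that some critic iterate up to $\Delta_k$ has Frobenius distance more than $\epsilon$ from $\Delta_0$. It is a stopping time for the filtration $\mathcal F_k$ generated by $\Xi$ and the batches before iteration $k$. Write
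\[
\stp Xk=\big(\E[\fro X^2\mathbf 1_{k<\tau}]\big)^{1/2},
\]
which is nonincreasing in $k$.

Let $(\Psi',\Theta'_j)_{j\ge t}$ be a run with a frozen critic and an $\mathcal F_t$-measurable start, driven by the same batches as the actual run. Iterating Lemma~\ref{lem:dual} and using \eqref{eq:diff} gives, for $j\ge t$,
\begin{equation}\label{eq:iter}
\stp{\Theta_j-\Theta_j'}j+\stp{Y_j-Y_j'}j\le C\gamma^{j-t}\stp{\Theta_t-\Theta'_t}t+C\max_{t\le i\le j}\stp{(\Psi_i-\Psi')Z_i'}i .
\end{equation}
We divide time into epochs of length $L$, where
\[
m=\lceil\ell/\log(1/\gamma)\rceil,\qquad L=N+m,\qquad \kappa=\epsilon(\sqrt{ML}+m).
\]
Note that $\gamma^m\le\epsilon\le\kappa\le C\delta$.

\subsection{The First Epoch}
Let $(\Theta_j^\circ,Y_j^\circ)$ be the run with frozen critic $\Psi^*$ and $\Theta^\circ_0=0$. It is independent of $\Xi$, and its root-mean-square distance from $(\Theta^*,Y^*)$ is at most $C\gamma^j$. By \eqref{eq:iter},
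\begin{equation}\label{eq:ideal}
\stp{Y_j-Y^\circ_j}j\le C\epsilon\quad(j\ge0),\qquad
\stp{Y_j-Y^*}j+\stp{\Theta_j-\Theta^*}j\le C\epsilon\quad(j\ge m).
\end{equation}
Let $\Pi$ project orthogonally onto the span of the columns of $Z^*,Z_0^\circ,\dots,Z_m^\circ$, and put $\Gamma=\Delta_0-\Pi\Delta_0\Pi$. The projector is independent of $\Xi$ and has rank at most $d(m+2)$. Hence
\[
\E\fro{\Delta_0-\Gamma}^2=\E\fro{\Pi\Delta_0\Pi}^2\le C\epsilon^2m^2/T .
\]
On $\{\tau>0\}$ we have $\norm\Gamma\le2\epsilon$, and the quadratic form of $\Gamma$ vanishes on $\range\Pi$. By Lemma~\ref{lem:critic}, an episode from iteration $j$ therefore satisfies
\[
|\ip\Gamma{\zeta(z)}|\le4\epsilon\norm{Y_j-Y_j^\circ}\quad(j\le m),\qquad
|\ip\Gamma{\zeta(z)}|\le4\epsilon\norm{Y_j-Y^*}\quad(j>m).
\]
Sum the inequality of Lemma~\ref{lem:critic} over the at most $ML$ steps of iterations $k<L\wedge\tau$, and use \eqref{eq:ideal}. With the maximum taken over critic iterates up to $\Delta_{L\wedge\tau}$, we get
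\begin{equation}\label{eq:first}
\E\max\fro{\Delta-\Gamma}^2\le C\epsilon^2m^2/T+CML\epsilon^4\le C\epsilon^2\delta^2 .
\end{equation}

\subsection{Later Epochs}
Let $t=iL$ with $i\ge1$. On $\{t<\tau\}$, let $\bar\Theta_t,\bar Y_t,\bar Z_t$ describe the consensus point of $\Psi_t$, and let $\Pi_t$ project onto $\range\bar Z_t$. We measure the two residuals at the start of the epoch by
\[
e_i=\stp{\Pi_t\Delta_t\Pi_t}t,\qquad
h_i=\stp{\Theta_t-\bar\Theta_t}t+\max_{t-N<j\le t}\stp{Y_j-\bar Y_t}t .
\]
We measure the movement during the epoch by
\[
\mu_i=\stp{\,\max\fro{\Delta-\Delta_t}\,}t,\qquad
a_i=\max_{t-N<j\le t+L}\stp{Y_j-\bar Y_t}{\max(j,t)} .
\]
The maximum in $\mu_i$ is over critic iterates from $\Delta_t$ to $\Delta_{(t+L)\wedge\tau}$.

By \eqref{eq:lip} and \eqref{eq:ideal}, every $a_i$ is finite and $h_1\le C\epsilon$. Let $\Pi_*$ project onto $\range Z^*$. Since $\Pi_*\Gamma\Pi_*=0$, on $\{L<\tau\}$ we have
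$\fro{\Pi_L\Delta_L\Pi_L}\le\fro{\Delta_L-\Gamma}+4\epsilon\fro{\Pi_L-\Pi_*}$. The last term is at most $C\epsilon^2$. Thus
\begin{equation}\label{eq:start}
e_1\le C\epsilon\delta,\qquad h_1\le C\epsilon .
\end{equation}

\paragraph{Movement within an epoch}
Apply \eqref{eq:iter} to the constant run $(\Psi_t,\bar\Theta_t)$. For $t\le j\le t+L$,
\begin{equation}\label{eq:within}
\stp{\Theta_j-\bar\Theta_t}j+\stp{Y_j-\bar Y_t}j\le C\gamma^{j-t}h_i+C\mu_i .
\end{equation}
Hence $a_i\le C(h_i+\mu_i)$. Next put $\Gamma_t=\Delta_t-\Pi_t\Delta_t\Pi_t$. Then $\norm{\Gamma_t}\le4\epsilon$, and an episode from iteration $j$ has $|\ip{\Gamma_t}{\zeta(z)}|\le8\epsilon\norm{Y_j-\bar Y_t}$. Let $w^2$ be the sum of $\avg_z\ip{\Gamma_t}{\zeta(z)}^2$ over the steps of iterations $t\le k<(t+L)\wedge\tau$. By Lemma~\ref{lem:critic}, all critic iterates in the definition of $\mu_i$ satisfy
\begin{equation}\label{eq:w}
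\fro{\Delta-\Gamma_t}\le\fro{\Pi_t\Delta_t\Pi_t}+w,\qquad\text{where}\quad \stp wt\le8\kappa a_i .
\end{equation}
Thus $\mu_i\le2e_i+8\kappa a_i$. For small $\kappa$, the two bounds combine to give
\begin{equation}\label{eq:move}
a_i\le C(e_i+h_i),\qquad \mu_i\le C(e_i+\kappa h_i).
\end{equation}

\paragraph{The next dual residual}
The indices $j$ in $h_{i+1}$ exceed $t+m$. So \eqref{eq:within}, \eqref{eq:lip} and \eqref{eq:move} give
\begin{equation}\label{eq:h}
h_{i+1}\le C\epsilon h_i+C\mu_i\le C_1(e_i+\kappa h_i).
\end{equation}

\paragraph{The next critic residual}
Work on $\{t+L<\tau\}$ and consider the last $m$ critic steps of the epoch. They occur at iterations $k\ge t+N$, so they use only initial states drawn after time $t$. Let $X=\Pi_t\Delta\Pi_t$. For an episode $z=Z_j\xi$, put $\bar\zeta=\zeta(\bar Z_t\xi)$. Lemma~\ref{lem:critic} and $\norm\Delta\le2\epsilon$ give
\[
\fro{\ip\Delta{\zeta(z)}\zeta(z)-\ip\Delta{\bar\zeta}\bar\zeta}\le8\epsilon\norm{Y_j-\bar Y_t},
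\qquad \ip\Delta{\bar\zeta}=\ip X{\bar\zeta}.
\]
Each of these steps therefore satisfies
\begin{equation}\label{eq:X}
\fro{X^+}\le\fro{(I-\alpha\mathcal A)X}+8\epsilon\avg\norm{Y_j-\bar Y_t},\qquad
\mathcal AX=\avg\ip X{\bar\zeta}\bar\zeta .
\end{equation}
The singular values of $\bar Z_t$ lie in $[1,C]$. Hence, on symmetric matrices with $X=\Pi_tX\Pi_t$, we have $c\omega I\preceq\mathcal A\preceq I$, where
\[
\omega=\min_{K=K^\top,\ \fro K=1}\ \avg\frac{(\xi^\top K\xi)^2}{|\xi|^4}
\]
depends only on the initial states in the minibatch. The product of the $m$ contraction factors is thus at most $\varphi=\exp(-c\alpha\sum\omega)\le1$, which is independent of $\mathcal F_t$.

Let $\omega_0$ be the value of $\omega$ for exactly $d(d+1)/2$ independent Gaussian states. Their outer products almost surely span the symmetric matrices, so $\omega_0>0$. At least half of each minibatch can be split into groups of this size. Hence $\omega$ is at least half an average of variables distributed as $\omega_0$. Jensen's inequality, which needs no independence between the steps, gives
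\[
\E\varphi^2\le\theta^2:=\E\exp(-c\alpha m\omega_0).
\]
As $\epsilon\to0$ we have $m\to\infty$, and so $\theta\to0$.

Before these $m$ steps, $\fro X\le\fro{\Pi_t\Delta_t\Pi_t}+w$ by \eqref{eq:w}, because $\Pi_t\Gamma_t\Pi_t=0$. Iterate \eqref{eq:X}, and then replace $\Pi_t$ by $\Pi_{t+L}$ using Lemma~\ref{lem:critic} and \eqref{eq:lip}. After enlarging $C_1$, we obtain
\begin{equation}\label{eq:e}
e_{i+1}\le\theta e_i+8\kappa a_i+8\epsilon ma_i+C\epsilon\mu_i\le(\theta+C_1\kappa)e_i+C_1\kappa h_i .
\end{equation}

\paragraph{Summing over epochs}
Set $\Phi_i=e_i+4C_1\kappa h_i$. For small $\delta$, we have $\theta+C_1\kappa+4C_1^2\kappa\le\frac12$ and $4C_1\kappa\le1$. Then \eqref{eq:h} and \eqref{eq:e} give $\Phi_{i+1}\le\Phi_i/2$. By \eqref{eq:start} and \eqref{eq:move}, $\sum_i\mu_i\le C\Phi_1\le C\epsilon\delta$. Together with \eqref{eq:first}, this yields
\begin{equation}\label{eq:total}
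\big(\E\sup\fro{\Delta-\Delta_0}^2\big)^{1/2}\le C\epsilon\delta,
\end{equation}
where the supremum is over all critic iterates up to time $\tau$. By Chebyshev's inequality, with probability at least $1-C\delta$ we have $\tau>0$ and the supremum is at most $\epsilon\sqrt\delta<\epsilon$. This forces $\tau=\infty$.

The sequences $e_i,h_i,\mu_i$ are summable. Hence, almost surely on $\{\tau=\infty\}$, the critic converges, $\Theta_k\to\bar\Theta(\Psi_\infty)$ by \eqref{eq:within}, and $\cE_\infty=0$. This proves (a). On the event above, \eqref{eq:lip} also gives
\begin{equation}\label{eq:close}
\fro{Y_\infty-\bar Y_0}+\fro{\Theta_\infty-\bar\Theta_0}\le C\epsilon\sqrt\delta .
\end{equation}

\subsection{The Error of the Untrained Critic}
Apply \eqref{eq:diff} to $(\Psi^*,\Theta^*)$ and $(\Psi_0,\bar\Theta_0)$, and use $I+P-\sigma P=(I+W)P$. With $G_0=(\Delta_0\bar Z_0)_r$, this gives $(I+W)P(\bar Y_0-Y^*)=-G_0$. Therefore
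\[
J(\bar Y_0)-J^*=\operatorname{tr}G_0^\top K_1G_0,\qquad
\fro{\bar\Theta_0-\Theta^*}^2=\sigma^2\operatorname{tr}G_0^\top K_2G_0,
\]
where $K_1=W(I+W)^{-1}$ and $K_2=(I+W)^{-2}$. Both have norm at most one, which proves the upper bounds in (b). We claim that both have trace at least $cT$.

For $K_1$, choose $v$ with $Bv\neq0$, and let $u_t=\beta_tv$ and $x=Eu$. From $\beta_tBv=x_{t+1}-Ax_t$ we get $|\beta||Bv|\le(1+\norm A)|x|$. So $W$ has at least $T$ eigenvalues above a constant $c>0$.

For $K_2$, parameterize $\lambda\in\R^n$ by $p_t=\lambda_t+A^\top p_{t+1}$ with $p_{T+1}=0$, so that $(E^\top\lambda)_t=B^\top p_{t+1}$. On the subspace where $p_t=0$ for all even $t$, we have $\lambda_t=p_t$ for all odd $t$. There $|p|\le|\lambda|$, and so $\lambda^\top W\lambda\le C|\lambda|^2$. Hence $W$ has at least $T/2$ eigenvalues below $C$, which proves the claim.

On $\{\tau>0\}$, \eqref{eq:lip} gives $\fro{G_0-(\Delta_0Z^*)_r}\le C\epsilon^2$. The first column of $Z^*$ has norm in $[1,C]$. So the first column $g$ of $(\Delta_0Z^*)_r$ is a centered Gaussian vector with covariance between $c\epsilon^2I/T$ and $C\epsilon^2I/T$. For $i=1,2$, the variable $g^\top K_ig$ has mean at least $c\epsilon^2$ and variance at most $C\epsilon^4/T$. Chebyshev's inequality gives the lower bounds in (b), outside an event of probability $C/T\le C\delta$.

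Part (c) follows from (b), \eqref{eq:close} and \eqref{eq:excess}. For the last assertion, apply \eqref{eq:iter} to the constant run $(\Psi_0,\bar\Theta_0)$ and use \eqref{eq:total}. For $k\ge2m$, this gives $\stp{Y_k-\bar Y_0}k\le C\gamma^k+C\epsilon\delta\le C\epsilon\delta$. Chebyshev's inequality, (b) and \eqref{eq:excess} finish the proof. \qed

\section{Proof of Theorem~\ref{thm:generic}}\label{app:generic}
Constants may now depend on all problem data. Use the coordinates $s=(H,Y,e)$ of Lemma~\ref{lem:coord}, with $H=\Psi_{rr}$ and $e=(\cE,D)$. Let $\mathcal O=\{(H,Y^*,0):H\succ0\}$. We show that, near $\mathcal O$, the points whose plans converge to $Y^*$ form a null set. We then pull this set back to time zero, as \citet{lee} do for saddle points.

\paragraph{Step 1: A run in the stated event approaches $\mathcal O$}
By Lemma~\ref{lem:critic} with $\Gamma=0$, the sequence $\Psi_k$ is bounded, $\Psi_{k+1}-\Psi_k\to0$, and $\ip{\Delta_k}{\zeta(Z_k\xi_{k,1})}\to0$.

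If $\Theta_k\to\Theta^*$, then $D_kS_k\to0$. If instead $B$ has rank $d$ and $J(Y_k)\to J^*$, then $W\succ0$ and $Y_k\to Y^*$ by \eqref{eq:excess}. Equation \eqref{eq:plan} gives $\Theta_{k+1}-\Theta_k\to0$, so again $D_kS_k\to0$.

Given the past, the Paley--Zygmund inequality shows that $\fro{D_kS_k}\ge c\fro{D_k}$ with probability at least $c$. By the conditional Borel--Cantelli lemma, $D_k\to0$ almost surely on the event. In both cases we then have $Y_k\to Y^*$, by \eqref{eq:dev}. In particular $Z_k$ is bounded, so $\xi_{k,1}^\top\cE_k\xi_{k,1}/|\xi_{k,1}|^2\to0$. The same argument gives $\cE_k\to0$. It therefore suffices to show that the following event has probability zero:
\begin{equation}\label{eq:event}
(Y_k,e_k)\to(Y^*,0),\quad\text{and $H_k$ eventually stays in a compact subset of }\{H\succ0\}.
\end{equation}

\paragraph{Step 2: The iteration near $\mathcal O$}
Let $\Sigma=Z^\top Z$ and define
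\[
\mathcal A_k\cE=\avg_i\frac{\xi_{k,i}^\top\cE\xi_{k,i}}{(\xi_{k,i}^\top\Sigma\xi_{k,i})^2}\,\Sigma\xi_{k,i}\xi_{k,i}^\top\Sigma,\qquad
\tilde\cE=(I-\alpha\mathcal A_k)^M\cE,\qquad U=\Sigma^{-1}(\cE-\tilde\cE)\Sigma^{-1}.
\]
The critic steps change $\Psi$ by $-ZUZ^\top$. By \eqref{eq:plan} and \eqref{eq:dev}, iteration $k$ is the rational map
\begin{align*}
H^+&=H-YUY^\top, & \dot Y:=Y^+-Y&=(I+H^+)^{-1}(\eta DS_k+YU\Sigma),\\
D^+&=D-\eta DS_k+\sigma P\dot Y, & \cE^+&=\tilde\cE+\dot Y^\top\tilde G+\tilde G^\top\dot Y+\dot Y^\top(H^+-P)\dot Y,
\end{align*}
where $\tilde G=(\Delta^+Z)_r=-(I+W)P(Y-Y^*)-D-YU\Sigma$ vanishes on $\mathcal O$.

Fix $s^\circ=(H^\circ,Y^*,0)\in\mathcal O$. These formulas are holomorphic on a complex ball around $s^\circ$ that does not depend on the batch, since $\operatorname{Re}\xi^\top\Sigma\xi\ge|\xi|^2/2$ and $U=O(|e|)$ uniformly near $s^\circ$. Put $\chi_k=(1+\norm{S_k})^2$. For all small $a$ and $|s-s^\circ|\le a$, with $C$ independent of $a$,
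\begin{equation}\label{eq:lin}
|s^+-s|\le C\chi_k|e|,\qquad |e^+-\mathcal L_ke|\le Ca\chi_k|e|,\qquad\norm{\mathcal L_k}\le C\chi_k .
\end{equation}
Here $\mathcal L_k=\partial e^+/\partial e$ at $s^\circ$. These operators are i.i.d.\ and block triangular, with a bounded off-diagonal block. Their diagonal blocks are
\[
\cE\mapsto(I-\alpha\mathcal A_k)^M\cE,\qquad D\mapsto D-\eta\big(I-\sigma P(I+H^\circ)^{-1}\big)DS_k .
\]
In the norm $\fro{\Sigma^{-1/2}\cE\Sigma^{-1/2}}$, the operator $\mathcal A_k$ is an average of orthogonal projections and has a positive definite mean. So the first block contracts in mean square. The second does too, by the computation in Lemma~\ref{lem:dual}. Hence $\E\norm{\mathcal L_m\cdots\mathcal L_1}\le\frac14$ for some integer $m$.

\paragraph{Step 3: A local null set}
By \eqref{eq:lin}, $m$ consecutive iterations inside the ball multiply $|e|$ by at most
\[
\norm{\mathcal L_{k+m-1}\cdots\mathcal L_k}+C_m\,a\,\chi_k\cdots\chi_{k+m-1}.
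\]
Choose $a$ so that this has mean at most $\frac12$. Disjoint blocks of iterations are independent. So an orbit started at time $k$ satisfies $|s_{j+1}-s_j|\le\beta_{k,j}|e_k|$ for as long as it stays in the ball, where $\beta_{k,j}$ depends only on the batches and $\E\beta_{k,j}\le C2^{-(j-k)/m}$. Put $\beta_k=1+\sum_{j\ge k}\beta_{k,j}$, so that $\sup_k\E\beta_k<\infty$. Define the convex open set
\[
\Omega_k=\{s:\ |s-s^\circ|<a/2,\ |e|<a/(2\beta_k)\}.
\]
Orbits started in $\Omega_k$ at time $k$ stay in the ball and converge uniformly. Their limiting plan $Y_\infty(s)$ is therefore holomorphic on $\Omega_k$. When $e=0$ we have $Y_\infty(s)=Y$, so $Y_\infty-Y^*$ is not identically zero. Its real zeros in $\Omega_k$ thus form a Lebesgue null set.

\paragraph{Step 4: Pulling back}
Iteration $k$ fixes $\{e=0\}$ pointwise, so its Jacobian determinant at $s^\circ$ is $\det\mathcal L_k$. The first diagonal block is invertible because $\alpha<1$. The determinant of the second is a polynomial in the batch that equals one at zero, so it is almost surely nonzero. Hence each iteration is almost surely a rational map that is a local diffeomorphism off a null set. Preimages of null sets under such a map are null. In particular, the run is almost surely well defined.

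Cover $\mathcal O$ by countably many of the balls $\{|s-s^\circ|<a/2\}$. By Fatou's lemma, almost surely, for every finite subfamily the sum of the associated $\beta_k$ has a finite limit inferior. A run satisfying \eqref{eq:event} eventually stays in the union of a finite subfamily and has $e_k\to0$. So it lies in one of the sets $\Omega_k$ at some time $k$, and there it lies in the null set of Step~3.

For almost every sequence of batches, the initial conditions leading to \eqref{eq:event} are therefore contained in a countable union of null sets. Fubini's theorem completes the proof. \qed

\section{Proofs of Theorems~\ref{thm:trap} and~\ref{thm:fix}}\label{app:rest}
\begin{proof}[Proof of Theorem~\ref{thm:trap}]
Let the columns of $V$ be an orthonormal basis of $P^{-1}\mathcal V$. Define
\[
K=(V^\top PV)^{-1}V^\top(I+P)V,\qquad U=PVK-V,\qquad
\hat P=U(V^\top PV)^{-1}U^\top+I-VV^\top .
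\]
Then $V^\top U=V^\top PV$, so $\hat PV=U$ and $V^\top\hat PV=V^\top PV$. Thus the critic is exact whenever $\tilde r-F\xi\in P^{-1}\mathcal V$. Clearly $\hat P\succeq0$. If $y^\top\hat Py=0$, then $y\in\range V$, so $y^\top Py=0$ and $y=0$. Hence $\hat P\succ0$. Since $K$ is invertible and $(I+\hat P)V=PVK$, the matrix $I+\hat P$ maps $P^{-1}\mathcal V$ onto $\mathcal V$.

For this critic, \eqref{eq:plan} reads $(I+\hat P)(Y-F)=\Theta-F$. If $\range\Theta_k\subseteq\mathcal V$, it follows that $\range P(Y_k-F)\subseteq\mathcal V$. The critic is then exact on the new episodes, so a passive rule does not change it. By \eqref{eq:dev} and \eqref{eq:dual}, $\range\Theta_{k+1}\subseteq\mathcal V$. Induction and \eqref{eq:track} give both inclusions, and Lemma~\ref{lem:dual} gives the convergence of $D_k$.

For the integrator, $F$ is the all-ones vector, so $u_t$ is proportional to $(T-t)\xi$. Hence $x_t=f(t)\xi$ for a polynomial $f$ of degree at most two with $f(0)=1$. The identity $f(0)=3f(t)-3f(2t)+f(3t)$ and the Cauchy--Schwarz inequality give
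\[
1\le19\big(f(t)^2+f(2t)^2+f(3t)^2\big).
\]
Summing over $1\le t\le T/3$ gives $J(Y_k)\ge\lfloor T/3\rfloor/57$. The input $u_0=-\xi$, followed by zeros, shows that $J^*\le R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fix}]
For one episode, put $g=(\Psi z)_r-\lambda=(\Delta z)_r$. The gradient of its loss is the symmetric part of $(0,g)z^\top/|z|^2$. It has Frobenius norm at most $|g|/|z|$, and its inner product with $\Delta$ is $|g|^2/|z|^2$. The projection is onto a convex set containing $\Psi^*$. With $G_k=(\Delta_kZ_k)_r$, we therefore have
\[
\fro{\Delta_{k+1}}^2\le\fro{\Delta_k}^2-\alpha\avg_i\frac{|G_k\xi_{k,i}|^2}{|Z_k\xi_{k,i}|^2}.
\]
Given the past, the average has mean at least $g_k/d$, where $g_k=\fro{G_k}^2/\norm{Z_k}^2$. Hence $\Psi_k$ is bounded and $\sum_kg_k<\infty$ almost surely.

Let $v_k=\fro{\Theta_k-\Theta^*}^2$. Since $\Psi_{k,rr}\succeq0$, \eqref{eq:plan} gives $\norm{Z_k}^2\le C(1+v_k)$. Lemma~\ref{lem:dual}, applied to $(\Psi^*,\Theta^*)$ and $(\Psi_k,\Theta_k)$ in this order, yields
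\[
\E[v_{k+1}\mid\text{past}]\le(1+Cg_k)v_k+Cg_k-(1-\gamma^2)v_k .
\]
We now use the theorem of \citet{robbins}: if nonnegative adapted sequences satisfy $\E[v_{k+1}\mid\text{past}]\le(1+a_k)v_k+b_k-c_k$ with $\sum_k(a_k+b_k)<\infty$ almost surely, then $\sum_kc_k<\infty$ almost surely. It gives $\sum_kv_k<\infty$. Hence $\Theta_k\to\Theta^*$, the sequence $Z_k$ is bounded, and $\sum_k\fro{G_k}^2<\infty$. By \eqref{eq:diff}, $\sum_k\fro{Y_k-Y^*}^2<\infty$, and \eqref{eq:excess} completes the proof.
\end{proof}

\end{document}
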